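\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assu}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{\bf Sharp Smoothness of the Value Function with Non-Concave
Consumption-Wealth Utility and a Borrowing Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider infinite-horizon consumption and investment in a Black--Scholes
market with a positive interest rate, a wealth-dependent cap on the stock
position, and unrestricted short sales. Utility depends on consumption and
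wealth. Neither the utility nor the cap is assumed concave. The cap is
continuous and positive. The utility is nonnegative, continuous, monotone and
nonsatiated, it is differentiable and sublinear in consumption, and the value
is finite. We prove that the value function is $C^2$ if the utility is locally
H\"older continuous in wealth with an exponent above $1/2$, and that the
exponent $1/2$ does not suffice. With no H\"older condition, the set where the
second derivative fails to exist is Lebesgue null, and the square roots of its
gap lengths are locally summable. Every compact set of positive wealth levels
with these two properties occurs. Under a growth condition we also prove
uniqueness for the HJB equation and, for caps of locally bounded variation,
an exact criterion for the existence of an optimal strategy.
\end{abstract}

\section{Introduction}

The optimal portfolio in Merton (1971) is computed from the second derivative
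of the value function. Once closed forms are unavailable, the existence of that
derivative has to be proved. The difficulty is that the investor may hold no
stock, so the Hamilton--Jacobi--Bellman (HJB) equation is degenerate.
Zariphopoulou (1994) and Vila and Zariphopoulou (1997) treat borrowing
constraints for a concave utility of consumption. Utility of wealth, as in
Bakshi and Chen (1996), is covered by Federico, Gassiat, and Gozzi (2015) for
concave preferences without a borrowing constraint. Strulovici and Szydlowski
(2015) do not need concavity, but keep the volatility away from zero.

The closest work is Tian and Zhu (2022), whose model we use. Their Theorem 1
states that the value function is $C^2$ when the utility $f(c,x)$ is $C^2$, has
a negative definite Hessian, and satisfies Inada and power growth conditions,
and when the cap $g(x)$ is increasing, concave, Lipschitz, twice differentiable
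and bounded away from zero. Tian, Tian, Zhou, and Zhu (2025) obtain $C^2$
smoothness for Epstein--Zin utility of consumption with a concave Lipschitz
cap. Chen and Qian (2026) prove second-order regularity for concave singular
control problems with smooth, uniformly elliptic coefficients. These results
do not cover, for example, a constrained investor who is loss averse around a
reference wealth. Her utility is not concave and may have infinite slope at
the reference level.

This paper has two main results. Both assume a continuous positive cap, a
finite value, and a nonnegative, continuous, monotone, nonsatiated utility that
is sublinear in $c$ and differentiable in $c$ along the line $c=rx$
(Assumption \ref{a1}). Theorem \ref{t1} shows that the value function is $C^2$
as soon as
\[
\liminf_{h\downarrow0}\frac{f(c,x)-f(c,x-h)}{\sqrt h}=0
\qquad\text{for } 0\le c<rx .
\]
No concavity, Inada condition, or power growth bound is needed for this. Under
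a growth condition the theorem also gives uniqueness and, when the cap has
locally bounded variation, decides whether an optimal strategy exists. It
contains the smoothness and feedback statements of Tian and Zhu (2022). Their
uniqueness statement, which imposes no growth restriction on the solution,
needs a correction: Section \ref{s:nonunique} gives a counterexample.

Theorem \ref{t2} describes what happens without the displayed condition. A
compact set of positive wealth levels is the singular set of some value
function if and only if it is Lebesgue null and the square roots of its gap
lengths have a finite sum. It follows that the singular set has Hausdorff
dimension at most $1/2$ and that this bound is attained. The construction also
shows that the square root in Theorem \ref{t1} cannot be improved.

Several ingredients come from earlier work. Solving a nondegenerate HJB equation
for the second derivative, as a two-point boundary value problem, follows
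Strulovici and Szydlowski (2015). Our $C^1$ step adapts that of Tian and Zhu
(2022); see also Xu and Yi (2016). That unbounded positions concavify a problem
is familiar from Carpenter (2000) and Reichlin (2013). We rely on this effect
through unrestricted short sales; it can fail under two-sided bounds (Dai, Kou,
Qian, and Wan, 2022). Gap sums go back to Besicovitch and Taylor (1954) and are
used for sets of critical values by Kaufman (1970) and Bates and Norton (1996).
Our examples recover a utility from a prescribed policy, in the spirit of Cox,
Hobson, and Ob\l\'oj (2014). The new step is a pair of one-sided estimates at a
point of degeneracy, which yield both the exponent $1/2$ and the gap condition.

Section \ref{s:model} describes the model. Section \ref{s:smooth} states the
smoothness theorem, and Section \ref{s:sing} characterizes the singular set.
Section \ref{s:ex} contains examples and Section \ref{s:concl} concludes. The
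proofs are in the Appendix.

\section{Model Setup}\label{s:model}

A bond pays interest at rate $r$, and a stock follows
$dS_t=S_t(\mu\,dt+\sigma\,dB_t)$, where $\mu>r>0$ and $\sigma>0$. The filtration
is the augmented filtration of the Brownian motion $B$. Put
\[
b=\mu-r,\qquad \theta=\frac{b^2}{2\sigma^2}.
\]
A progressively measurable pair $(c,\pi)$ belongs to $\mathcal A(x)$ if
$c\ge0$, if $\int_0^t(c_s+\pi_s^2)\,ds<\infty$ for all $t$, and if the wealth
\begin{equation}\label{wealth}
dX_t=(rX_t+b\pi_t-c_t)\,dt+\sigma\pi_t\,dB_t,\qquad X_0=x,
\end{equation}
satisfies $X_t\ge0$ and $\pi_t\le g(X_t)$ for all $t$. For a discount rate
$\delta>0$, the value function is
\[
V(x)=\sup_{(c,\pi)\in\mathcal A(x)}\E\int_0^\infty e^{-\delta t}f(c_t,X_t)\,dt .
\]

\begin{assu}\label{a1}
\begin{enumerate}
\item $f:[0,\infty)^2\to[0,\infty)$ is continuous and nondecreasing in each
variable, $f(0,0)=0$, and $f$ does not attain its supremum.
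\item For each $x>0$, $f(\cdot,x)$ is differentiable at $c=rx$, and
$f(c,x)/c\to0$ as $c\to\infty$.
\item $g:[0,\infty)\to[0,\infty)$ is continuous, and $g(x)>0$ for $x>0$.
\item $V(x)<\infty$ for some $x>0$.
\end{enumerate}
\end{assu}

For $x,y>0$ and $q\le0$, define
\[
p(x,y)=\max_{c\ge0}\{f(c,x)-cy\},\qquad
H(x,y,q)=\max_{\pi\le g(x)}\Big\{b\pi y+\tfrac12\sigma^2\pi^2q\Big\}.
\]
The maximizers in $p$ are locally bounded in $(x,y)$. Hence $p$ is continuous,
and the smallest maximizer $I(x,y)$ is lower semicontinuous, so Borel. The
function $p$ is nondecreasing in $x$, and convex and nonincreasing in $y$. The
function $H$ is continuous and positive, and $H\le\theta y^2/|q|$ for $q<0$.

Let $\lambda\in(0,1)$ be the unique root of
$\delta=r\lambda+\theta\lambda/(1-\lambda)$. Some of our statements use the
growth condition
\begin{equation}\label{growth}
V(x)=o(x^\lambda)\quad\text{as }x\to\infty .
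\end{equation}

\begin{lemma}\label{l:growth}
Suppose that parts 1--3 of Assumption \ref{a1} hold and that
$f(c,x)\le M(1+c^\gamma+x^\gamma)$ with $0<\gamma<\lambda$. Then
$V(x)\le C(1+x^\gamma)$. In particular, part 4 and \eqref{growth} hold.
\end{lemma}

The inequality $\gamma<\lambda$ is the condition on $\delta$ in Tian and Zhu
(2022). Their hypotheses therefore imply Assumption \ref{a1} and \eqref{growth}.

\section{Smoothness property of the value function}\label{s:smooth}

The only further regularity we require in wealth is one-sided and pointwise.

\begin{assu}\label{a2}
For all $x>0$ and $0\le c<rx$,
$\ \displaystyle\liminf_{h\downarrow0}\,h^{-1/2}\,[f(c,x)-f(c,x-h)]=0$.
\end{assu}

This holds if each $f(c,\cdot)$ is concave, or differentiable, or locally
H\"older continuous on $(0,\infty)$ with an exponent above $1/2$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold.
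\begin{enumerate}
\item[(i)] $V$ is concave and strictly increasing, $V(0)=0$, and
$V\in C([0,\infty))\cap C^2((0,\infty))$. For all $x>0$,
\begin{equation}\label{hjb}
\min\big\{-V'',\ \delta V-H(x,V',V'')-p(x,V')-rxV'\big\}=0 .
\end{equation}
\item[(ii)] If \eqref{growth} holds, then $V$ is the only function of order
$o(x^\lambda)$ with the properties in (i).
\item[(iii)] Suppose that \eqref{growth} holds and that $g$ has locally bounded
variation on $(0,\infty)$. An optimal strategy from a given $x>0$ exists if and
only if the set
\[
\cG=\{z>0:\ \delta V(z)>p(z,V'(z))+(rz+bg(z))V'(z)\}
\]
is empty. In that case the feedback controls
\begin{equation}\label{feedback}
c^*(x)=I(x,V'(x)),\qquad
\pi^*(x)=\min\Big\{\frac{bV'(x)}{\sigma^2|V''(x)|},\,g(x)\Big\}
\end{equation}
give a unique strong solution of \eqref{wealth}, absorbed at zero, and are
optimal. Here $1/0=\infty$.
\end{enumerate}
\end{theorem}

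The set $\cG$ is where the second entry of \eqref{hjb} is positive. We call it
the \emph{lottery region}. The value function is affine on each of its
components, as if the investor could take an instantaneous fair gamble. Large
short positions approximate such a gamble. For concave data the region is empty.

\begin{cor}\label{c:concave}
Let Assumption \ref{a1} and \eqref{growth} hold, with $f$ jointly concave and
$g$ concave. Then all parts of Theorem \ref{t1} apply, $\cG=\emptyset$, $V''$ is
locally Lipschitz on $(0,\infty)$, and
\begin{equation}\label{hjb0}
\delta V=H(x,V',V'')+p(x,V')+rxV',\qquad x>0 .
\end{equation}
\end{cor}

We now outline the proof of Theorem \ref{t1}. For a $C^1$ function $U$ with
$U'>0$, set
\[
D_U(x)=\delta U(x)-rxU'(x)-p(x,U'(x)).
\]
This is the part of the flow value $\delta U$ that must be earned by trading
the stock. Call $U$ a \emph{generalized solution} if
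\begin{itemize}
\item $U\in C([0,\infty))\cap C^1((0,\infty))$ is concave, $U(0)=0$ and $U'>0$;
\item $D_U>0$ almost everywhere;
\item on the open set $\{D_U>0\}$, $U$ is $C^2$ and satisfies \eqref{hjb}.
\end{itemize}
Since $H>0$, every function with the properties in Theorem \ref{t1}(i) is a
generalized solution. The first step does not use Assumption \ref{a2}.

\begin{Prop}\label{p:gen}
Under Assumption \ref{a1}, $V$ is a generalized solution. Write $D=D_V$ and
$\cZ=\{x>0:D(x)=0\}$. At each point of $\cZ$ the difference quotients of $V'$
tend to $-\infty$. Thus $\cZ$ is exactly the set where $V$ is not twice
differentiable.
\end{Prop}

We call $\cZ$ the \emph{singular set}. Where the cap does not bind, the Legendre
transform of $V$ has second derivative $D/(\theta V'^2)$. A dual proof of
smoothness must therefore also show that $D$ does not vanish. The next lemma
addresses this point.

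\begin{lemma}\label{l:key}
Let Assumption \ref{a1} hold, let $x_0\in\cZ$, and let $c_0$ be any maximizer in
$p(x_0,V'(x_0))$. Then $c_0<rx_0$ and
\[
\liminf_{h\downarrow0}\frac{f(c_0,x_0)-f(c_0,x_0-h)}{\sqrt h}
\ \ge\ V'(x_0)\sqrt{\theta\,(rx_0-c_0)}\ >0 .
\]
\end{lemma}

So a singularity requires that the investor consume less than her interest
income, and that a small loss $h$ cost her at least a multiple of $\sqrt h$ in
utility flow. Assumption \ref{a2} rules this out. Uniqueness follows from a
comparison principle that allows singular points.

\begin{Prop}\label{p:comp}
Let Assumption \ref{a1} hold. If $U$ and $\widetilde U$ are generalized
solutions and $U(x)=o(x^\lambda)$ as $x\to\infty$, then $U\le\widetilde U$.
\end{Prop}

\section{Characterization of the Singular Set}\label{s:sing}

We now drop Assumption \ref{a2}. The \emph{gaps} of a compact set
$\Lambda\subset\mathbb R$ are the bounded components of its complement. Denote
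their lengths by $\ell_j$, and consider the condition
\begin{equation}\label{gap}
\Lambda\text{ is Lebesgue null}\qquad\text{and}\qquad\sum_j\sqrt{\ell_j}<\infty .
\end{equation}

\begin{theorem}\label{t2}
\begin{enumerate}
\item[(i)] Under Assumption \ref{a1}, the intersection of $\cZ$ with any compact
subinterval of $(0,\infty)$ satisfies \eqref{gap}. In particular, $\cZ$ has zero
$\frac12$-dimensional Hausdorff measure.
\item[(ii)] Fix any $\mu>r>0$, $\sigma,\delta>0$ and $\gamma\in(0,\lambda)$. Let
$\Lambda\subset(0,\infty)$ be a nonempty compact set satisfying \eqref{gap}.
There are $a>0$ and a continuous, strictly increasing $w$ with
$0\le w(x)\le Cx^\gamma$ such that, for
\[
f(c,x)=ac^\gamma+w(x)\quad\text{and any continuous}\quad
g(x)\ge\frac{bx}{\sigma^2(1-\gamma)},
\]
Assumption \ref{a1} and \eqref{growth} hold and $\cZ=\Lambda$. If $\Lambda$ is
finite, then $w$ is locally $\frac12$-H\"older continuous on $(0,\infty)$.
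\end{enumerate}
\end{theorem}

For instance, take the symmetric Cantor set in $[1,2]$ whose $j$th stage
consists of $2^j$ intervals of length $4^{-j}(j+1)^{-4}$. It is null, its gap sum
in \eqref{gap} is at most $\sum_{j\ge0}(j+1)^{-2}$, and its Hausdorff dimension
is $1/2$. The dimension bound implied by (i) is therefore attained.

The two theorems also determine which moduli of continuity guarantee
smoothness. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. Say that $f$
is \emph{$\omega$-continuous in wealth} if, for each $c$ and each compact subset
of $(0,\infty)$, there is a $C$ with $|f(c,x)-f(c,x')|\le C\omega(|x-x'|)$ for
distinct $x,x'$ in that subset.

\begin{cor}\label{c:mod}
The value function is $C^2$ on $(0,\infty)$ for every pair $(f,g)$ that
satisfies Assumption \ref{a1} with $f$ $\omega$-continuous in wealth if and only
if $\liminf_{h\downarrow0}\omega(h)/\sqrt h=0$.
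\end{cor}

\section{Examples and Implications}\label{s:ex}

\subsection{Loss aversion in wealth}

Let $f(c,x)=c^\gamma+w(x)-w(0)$, where $w$ has the form used by Tversky and
Kahneman (1992):
\[
w(x)=\begin{cases}(x-\bar x)^\alpha,&x\ge\bar x,\\
-k(\bar x-x)^\beta,&x<\bar x.\end{cases}
\]
Here $\bar x,k>0$, $\alpha,\gamma\in(0,\lambda)$ and $\beta\in(0,1)$. Let $g$ be
any cap as in Assumption \ref{a1}. If $\beta>1/2$, Lemma \ref{l:growth} and
Theorem \ref{t1} show that $V$ is $C^2$, however large $k$ is and however small
$\alpha$ is. This holds although marginal utility of wealth is infinite at
$\bar x$. If $\beta\le1/2$, Lemma \ref{l:key} shows that $\bar x$ is the only
possible singular point.

\subsection{A nonempty lottery region}

Let $f(c,x)=(\sqrt x-1)^+$ and $g(x)=kx$ with $k>0$, and suppose that
$\delta>\max\{r+bk,\ r/2+\theta\}$. Then $\lambda>1/2$, and Theorem \ref{t1}
applies. For $0<x\le1$ we have $p=0$, and concavity gives
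$(r+bk)xV'\le(r+bk)V<\delta V$. Hence $(0,1]\subset\cG$. The value function is
$C^2$, but it does not solve \eqref{hjb0}, and no optimal strategy exists from
positive wealth.

\subsection{Uniqueness needs a growth restriction}\label{s:nonunique}

Let $\delta=2r/3+2\theta$, so that $\lambda=2/3$, and let
$K=2/(2\delta-2\theta-r)>0$. Define $w=w(x)\ge0$ by $Kw^2+2w^3=x$, and take
\[
f(c,x)=2\sqrt c+w(x),\qquad g(x)=1+3bx/\sigma^2 .
\]
On $(0,\infty)$ we have $w'>0$, $w''<0$, $w'(0+)=\infty$ and $w\le\sqrt{x/K}$.
So the hypotheses of Tian and Zhu (2022) hold with $\gamma=1/2$. (Smoothness of
$f$ is understood on the open quadrant, as their Inada condition requires.)

Put $U=2Kw+3w^2$. Then $U(0)=0$, $U'=1/w$, and
$-U'/U''=2Kw^2+6w^3\le3x$. Thus $U$ is concave, the cap does not bind, and
\[
H(x,U',U'')+p(x,U')+rxU'=\theta(2Kw+6w^2)+2w+r(Kw+2w^2)=\delta U .
\]
But $U$ grows like $x^{2/3}$, while $V\le C(1+\sqrt x)$. By Corollary
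\ref{c:concave}, $U$ and $V$ are two different concave $C^2$ solutions of
\eqref{hjb0} that vanish at zero. Hence concavity and the boundary condition do
not identify $V$, and $o(x^\lambda)$ cannot be replaced by $O(x^\lambda)$ in the
uniqueness class of Theorem \ref{t1}(ii).

\section{Conclusion}\label{s:concl}

With unrestricted short sales and under Assumption \ref{a1}, second-order
smoothness of the value function does not depend on concavity of the utility or
of the cap. It can fail only at a wealth level below which utility falls at
least like a square root. This threshold is sharp, and the compact singular
sets that can occur are exactly those satisfying \eqref{gap}.

\renewcommand{\theequation}{A-\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}\setcounter{lemma}{0}
\section*{Appendix: Proofs}

Write $\cL^{c,\pi}u=\frac12\sigma^2\pi^2u''+(rx+b\pi-c)u'$. Besides standard
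stochastic calculus, we use two classical theorems.

\emph{Nagumo's theorem} (see De Coster and Habets, 2006). Let $F$ be continuous
on $[x_1,x_2]\times\mathbb R^2$ with $|F(x,u,y)|\le C(1+|u|+|y|)$. Suppose that
$F(x,0,0)\le0\le F(x,\bar u,0)$ for all $x$ and some constant $\bar u\ge0$. Then
$u''=F(x,u,u')$ has a solution $u\in C^2([x_1,x_2])$ with zero boundary values
and $0\le u\le\bar u$.

\emph{Nakao's theorem} (Nakao, 1972). Consider a scalar autonomous SDE with
bounded Borel coefficients. If the diffusion coefficient is bounded below by a
positive constant and has locally bounded variation, then pathwise uniqueness
holds. Weak solutions exist by time change and Girsanov's theorem, so the
Yamada--Watanabe theorem gives a unique strong solution.

\medskip
We first solve \eqref{hjb} for the second derivative. For $x,y,d>0$, put
\[
\hat\pi=\min\Big\{\frac{2d}{by},\,g(x)\Big\},\qquad
\Gamma(x,y,d)=\frac{2\,(b\hat\pi y-d)^+}{\sigma^2\hat\pi^2}.
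\]
This is a locally Lipschitz function of the three positive numbers $g(x),y,d$.
It equals $\theta y^2/d$ when $2d\le bg(x)y$.

\begin{lemma}\label{l:alg}
Let $q\le0$, and write $H(q)=H(x,y,q)$ and $\Gamma=\Gamma(x,y,d)$.
\begin{enumerate}
\item[(a)] $H(q)\le d$ if and only if $q\le-\Gamma$.
\item[(b)] If $q<0$ and $H(q)\ge d$, then $q\ge-\Gamma$.
\item[(c)] $\min\{-q,\,d-H(q)\}=0$ if and only if $q=-\Gamma$.
\item[(d)] $H(-\Gamma)=\min\{d,\,bg(x)y\}$, and $\hat\pi$ is the unique maximizer.
\end{enumerate}
\end{lemma}

\head{Proof.} The unique maximizer in $H(q)$ is
$\min\{by/(\sigma^2|q|),\,g(x)\}>0$. So $H$ increases strictly and continuously
from $0$ to $bg(x)y$ on $(-\infty,0]$. If $d\ge bg(x)y$, then $\Gamma=0$,
$\hat\pi=g(x)$, and all the claims follow. If $d<bg(x)y$, substitute
$q=-\Gamma$ in the two cases $2d\le bg(x)y$ and $2d>bg(x)y$. In both, the
maximizer is $\hat\pi$ and the value is $d$. The claims follow by
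monotonicity.\done

By (c), a generalized solution satisfies $U''=-\Gamma(x,U',D_U)$ on
$\{D_U>0\}$, hence almost everywhere. As $U'$ is nonincreasing,
\begin{equation}\label{star}
U'(x_1)-U'(x_2)\ \ge\ \theta\int_{x_1}^{x_2}\frac{U'(x)^2}{D_U(x)}\,dx
\qquad\text{if }2D_U\le bgU'\text{ on }[x_1,x_2].
\end{equation}
The proviso holds near any zero $x_0$ of $D_U$. Since $D_U$ is continuous,
\begin{equation}\label{blow}
D_U(x_0)=0\quad\Longrightarrow\quad
\lim_{x\to x_0}\frac{U'(x)-U'(x_0)}{x-x_0}=-\infty .
\end{equation}

Next, let $\xi_t=\exp(-(r+\theta)t-bB_t/\sigma)$. For any feasible strategy,
$\xi_tX_t+\int_0^t\xi_sc_s\,ds$ is a nonnegative local martingale. Therefore
\begin{equation}\label{budget}
\E\Big[\xi_tX_t+\int_0^t\xi_sc_s\,ds\Big]\le x ,
\end{equation}
and $\xi X$ is a nonnegative supermartingale. After
$\tau_0=\inf\{t:X_t=0\}$ the wealth stays at zero, so $\pi=c=0$ almost
everywhere and no utility is collected. In particular $V(0)=0$.

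\begin{lemma}\label{l:ver}
Let $U\ge0$ be concave and $C^1$ on $(0,\infty)$, with $U'>0$ and
$D_U\ge H(x,U',U'')$ almost everywhere. Then $V\le U$ on $(0,\infty)$.
\end{lemma}

\head{Proof.} Let $N$ be a Borel null set outside which $U''$ exists and the
inequality holds, and set $U''=0$ on $N$. By continuity, $D_U\ge0$ everywhere.
Fix a feasible strategy. By the occupation time formula, $\pi_t=0$ for almost
all $t$ with $X_t\in N$. Hence
\[
\Delta_t:=\delta U(X_t)-\cL^{c_t,\pi_t}U(X_t)-f(c_t,X_t)\ge0
\quad\text{for almost all }t<\tau_0 .
\]
Stop when $X$ leaves $(1/n,n)$ or $t+\int_0^t\pi_s^2ds$ reaches $n$. These times
increase to $\tau_0$. Apply the It\^o--Tanaka formula to $e^{-\delta t}U(X_t)$.
The singular part of the second derivative measure of $U$ is nonpositive, and
$U\ge0$. Taking expectations and using monotone convergence, we get
\begin{equation}\label{defect}
\E\int_0^\infty e^{-\delta t}f(c_t,X_t)\,dt
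+\E\int_0^{\tau_0}e^{-\delta t}\Delta_t\,dt\le U(x).
\end{equation}
The lemma follows.\done

For $\beta\in(0,1)$, put $k_\beta=\delta-r\beta-\theta\beta/(1-\beta)$. Then
$k_\lambda=0$, and $k_\beta>0$ for $\beta<\lambda$. For $\phi=Ax^\beta$ with
$A>0$,
\begin{equation}\label{power}
\delta\phi-rx\phi'-\theta\phi'^2/|\phi''|=k_\beta\,\phi .
\end{equation}

\head{Proof of Lemma \ref{l:growth}.} Let $U=M/\delta+Ax^\gamma$. Maximizing
$Mc^\gamma-cU'$ over $c$ gives
$p(x,U')\le M+(M+CA^{-\gamma/(1-\gamma)})x^\gamma$, with $C$ independent of $A$.
By \eqref{power},
\[
D_U-H(x,U',U'')\ge\big(Ak_\gamma-M-CA^{-\gamma/(1-\gamma)}\big)x^\gamma .
\]
This is nonnegative for large $A$, and Lemma \ref{l:ver} applies.\done

\head{Proof of Proposition \ref{p:gen}.} We construct a function $W\le V$, prove
that it is regular, and show that $W=V$. No dynamic programming principle is
assumed.

\head{Step 1: Nondegenerate problems.} For $n\ge2$, let
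\[
\Pi_n(x)=[-n,-1/n]\cup[g(x)/n,\ (1-1/n)g(x)] .
\]
These sets increase with $n$, and their union is $(-\infty,g(x))\setminus\{0\}$.
On $[1/n,n]$, consider
\begin{equation}\label{approx}
\delta u_n=\max_{0\le c\le n,\ \pi\in\Pi_n(x)}\{\cL^{c,\pi}u_n+f(c,x)\},
\qquad u_n(1/n)=u_n(n)=0 .
\end{equation}
The equation is equivalent to $u_n''=F(x,u_n,u_n')$, where
\[
F(x,u,y)=\min_{0\le c\le n,\ \pi\in\Pi_n(x)}
\frac{2\,[\delta u-(rx+b\pi-c)y-f(c,x)]}{\sigma^2\pi^2}.
\]
Nagumo's theorem, with $\bar u=f(n,n)/\delta$, gives a $C^2$ solution $u_n\ge0$.

A positive maximum of $u_n-u_{n+1}$ on $[1/n,n]$ would be interior. At that
point $u_n'=u_{n+1}'$ and $u_n''\le u_{n+1}''$, so \eqref{approx} would give
$u_n\le u_{n+1}$, a contradiction. Hence $u_n$ increases to a function
$W:(0,\infty)\to[0,\infty]$.

\head{Step 2: $W\le V$.} Fix $n$ and $\varepsilon>0$. By uniform continuity there
is $\rho>0$ with the following property. If $(c,\pi)$ is a maximizer in
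\eqref{approx} at a point $z$, then
\[
\pi\le g(x)\quad\text{and}\quad
\delta u_n(x)\le\cL^{c,\pi}u_n(x)+f(c,x)+\varepsilon
\]
for all $x\in[1/n,n]$ with $|x-z|\le2\rho$. Choose a finite $\rho$-net of
$[1/n,n]$ and a maximizer at each of its points.

Start from $x\in(1/n,n)$. Use the control attached to a nearest net point until
wealth has moved by $\rho$, and repeat. Once wealth leaves $(1/n,n)$, use
$(c,\pi)=(rX,0)$ forever. The coefficients are bounded, so wealth would converge
at a finite accumulation point of switching times. This is impossible, since it
moves by $\rho$ between switches. The strategy is therefore feasible, and
It\^o's formula gives $u_n(x)\le V(x)+\varepsilon/\delta$.

\head{Step 3: $W$ is finite and concave, and $W(0+)=0$.} Fix $0<x_1<x_2$ and
$N\ge1$. Let $\phi_1,\phi_2$ solve $\cL^{0,-N}\phi=\delta\phi$ on $[x_1,x_2]$
with boundary values $(1,0)$ and $(0,1)$. For large $n$ we have
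$\cL^{0,-N}u_n\le\delta u_n$ there. The maximum principle, followed by
$n\to\infty$, yields
\[
W(x)\ge W(x_1)\phi_1(x)+W(x_2)\phi_2(x),\qquad x_1<x<x_2 .
\]
The equation for $\phi_i$ reads
$\phi''=2[\delta\phi-(rx-bN)\phi']/(\sigma^2N^2)$, and its coefficients tend to
zero uniformly as $N\to\infty$. So $\phi_1,\phi_2$ converge to the affine
functions with the same boundary values. Hence $W$ is concave as a function
with values in $[0,\infty]$. It is finite at one point by Step 2, and therefore
everywhere. Being concave and nonnegative, $W$ is continuous and nondecreasing.
By Dini's theorem, $u_n\to W$ locally uniformly.

Given $\varepsilon>0$, Assumption \ref{a1} provides $K$ with
$f(c,x)\le\varepsilon+K(c+x)$ for $c\ge0$ and $x\le1$. Fix
$\beta\in(0,\lambda)$ and let $\psi=\varepsilon/\delta+Ax^\beta$, where
$A\ge\max\{K/\beta,\,K/k_\beta,\,W(1)\}$. On $(0,1]$ we have $\psi'\ge K$, so
$p(x,\psi')\le\varepsilon+Kx$. By \eqref{power},
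$\delta\psi\ge\cL^{c,\pi}\psi+f(c,x)$ there for all $c\ge0$ and all $\pi$. The
comparison used in Step 1 gives $u_n\le\psi$ on $[1/n,1]$. Thus
$W(0+)\le\varepsilon/\delta$, and so $W(0+)=0$.

\head{Step 4: Two inequalities.} At almost every $x_0$, the concave function $W$
has a second-order Taylor expansion. At such a point,
\begin{equation}\label{super}
\delta W(x_0)\ge\cL^{c,\pi}W(x_0)+f(c,x_0)
\qquad\text{for all }c\ge0,\ \pi\le g(x_0).
\end{equation}
To see this, let $\phi$ be the Taylor polynomial minus $\varepsilon(x-x_0)^2$.
Then $W-\phi$ has a strict local minimum at $x_0$, so $u_n-\phi$ has local minima
at points $x_n\to x_0$. Fix $c\ge0$ and $0\ne\pi<g(x_0)$. For large $n$ this pair
is allowed in \eqref{approx} at $x_n$, so
$\delta u_n(x_n)\ge\cL^{c,\pi}\phi(x_n)+f(c,x_n)$. Let $n\to\infty$ and then
$\varepsilon\to0$. The remaining values of $\pi$ follow by continuity.

Next, let $\phi$ be $C^2$, and let $W-\phi$ have a local maximum at an arbitrary
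$x_0>0$, with $y=\phi'(x_0)>0$ and $q=\phi''(x_0)<0$. Then
\begin{equation}\label{sub}
\delta W(x_0)\le p(x_0,y)+rx_0y+H(x_0,y,q).
\end{equation}
Indeed, adding $(x-x_0)^4$ to $\phi$ makes the maximum strict. Then $u_n-\phi$
has local maxima at points $x_n\to x_0$. At these points \eqref{approx} gives
$\delta u_n\le p(x_n,\phi')+rx_n\phi'+H(x_n,\phi',\phi'')$, and we pass to the
limit.

\head{Step 5: The one-sided derivatives of $W$ are positive.} Otherwise $W$ is
constant on some half-line $[x_0,\infty)$. Then \eqref{super} and the
monotonicity of $f$ give $\bar f:=\sup f\le\delta W(x_0)$.

Choose $\eta>0$ such that $\{\xi<\eta\}$ has $P\otimes dt$-measure at most $1/4$
in $\Omega\times[0,1]$. By \eqref{budget}, every strategy in $\mathcal A(x_0)$
satisfies $\E\int_0^1\xi_t(c_t+X_t)\,dt\le2x_0$. By Markov's inequality,
$c+X\le K:=8x_0/\eta$ on a set of measure at least $1/2$. Since $f(K,K)<\bar f$,
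\[
V(x_0)\le\bar f/\delta-\tfrac12e^{-\delta}\big(\bar f-f(K,K)\big)<W(x_0).
\]
This contradicts Step 2.

\head{Step 6: $W$ is $C^1$, and $W=V$.} Suppose that
$y_1=W'(x_0+)<y_2=W'(x_0-)$. Consider the convex function
$h(y)=p(x_0,y)+rx_0y$. For $y\in(y_1,y_2)$ and any $q<0$, the parabola through
$(x_0,W(x_0))$ with slope $y$ and second derivative $q$ lies above $W$ near
$x_0$. Letting $q\to-\infty$ in \eqref{sub} gives $h(y)\ge\delta W(x_0)$. On the
other hand, use \eqref{super} with $\pi=0$ at points tending to $x_0$ from
either side. This gives $h(y_i)\le\delta W(x_0)$ for $i=1,2$. By convexity, $h$
is constant on $[y_1,y_2]$.

Fix $y\in(y_1,y_2)$ and a maximizer $c$ in $p(x_0,y)$. The affine function
$y'\mapsto f(c,x_0)+(rx_0-c)y'$ supports $h$ at $y$, so $c=rx_0>0$. The
first-order condition gives $\frac{\partial f}{\partial c}(rx_0,x_0)=y$. This
cannot hold for every $y\in(y_1,y_2)$. Hence $W$ is differentiable and, being
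concave, $C^1$.

Now \eqref{super} says that $D_W\ge H(x,W',W'')>0$ almost everywhere. Lemma
\ref{l:ver} gives $V\le W$, so $V=W$.

\head{Step 7: $V$ is $C^2$ on $\{D>0\}$.} On a component of this set, choose a
$C^2$ function $R$ with $R''=\Gamma(x,V',D)$. By \eqref{super} and Lemma
\ref{l:alg}(a), $V''+R''\le0$ almost everywhere. The singular part of the
measure $V''$ is nonpositive, so $V+R$ is concave.

If $V+R$ is not affine, it exceeds one of its chords $l$ somewhere on an
interval $[x_1,x_2]$. For small $\varepsilon>0$, put
$\phi=l+\varepsilon(x-x_1)(x_2-x)-R$. Then $V-\phi$ has an interior maximum. At
that point $\phi'=V'>0$ and $\phi''=-\Gamma-2\varepsilon<0$. But \eqref{sub} and
Lemma \ref{l:alg}(b) give $\phi''\ge-\Gamma$. So $V+R$ is affine, $V$ is $C^2$,
and
\begin{equation}\label{ode}
V''=-\Gamma(x,V',D)\qquad\text{on }\{D>0\}.
\end{equation}
By Lemma \ref{l:alg}(c), $V$ is a generalized solution. The statement about
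$\cZ$ follows from \eqref{blow}.\done

\head{Proof of Lemma \ref{l:key}.} Put $y_0=V'(x_0)$ and $\kappa=rx_0-c_0$. The
equality $D(x_0)=0$ reads $\delta V(x_0)=f(c_0,x_0)+\kappa y_0$. Also
$p(x,V'(x))\ge f(c_0,x)-c_0V'(x)$. Therefore, for all $x>0$,
\begin{equation}\label{basic}
\begin{split}
D(x)+\kappa[V'(x)-y_0]\le{}&\delta[V(x)-V(x_0)]-r(x-x_0)V'(x)\\
&+f(c_0,x_0)-f(c_0,x).
\end{split}
\end{equation}

\emph{To the right of $x_0$.} Concavity of $V$ and monotonicity of $f$ give
\begin{equation}\label{right}
D(x)\le\delta y_0(x-x_0)+\kappa[y_0-V'(x)],\qquad x>x_0 .
\end{equation}
If $\kappa\le0$, then $D(x)\le\delta y_0(x-x_0)$. The integral in \eqref{star}
with $x_1=x_0$ is then infinite, while the left side is finite. So $\kappa>0$.

\emph{To the left of $x_0$.} Take $h>0$ so small that $V'\le2y_0$ and
$2D\le bgV'$ on $[x_0-h,x_0]$. Set
\[
e(h)=f(c_0,x_0)-f(c_0,x_0-h)+2ry_0h .
\]
On this interval the right side of \eqref{basic} is at most $e(h)$, and both
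terms on the left are nonnegative. So each of them is at most $e(h)$. Using
$D\le e(h)$ in \eqref{star}, we obtain
\[
e(h)\ge\kappa\,[V'(x_0-h)-y_0]\ge\frac{\kappa\theta y_0^2\,h}{e(h)} .
\]
Thus $e(h)\ge y_0\sqrt{\kappa\theta h}$. Divide by $\sqrt h$ and let
$h\downarrow0$.\done

\head{Proof of Proposition \ref{p:comp}.} Let $\phi=\varepsilon x^\lambda$ with
$\varepsilon>0$, and suppose that $U-\widetilde U-\phi$ is positive somewhere.
This function vanishes at zero and tends to $-\infty$, so it has a positive
maximum at some $x_0>0$. At $x_0$ we have $U'=\widetilde U'+\phi'$. Since $p$ is
nonincreasing in $y$, \eqref{power} gives
\begin{equation}\label{strict}
D_U>D_{\widetilde U}+\delta\phi-rx\phi'
=D_{\widetilde U}+\theta\phi'^2/|\phi''|>0\qquad\text{at }x_0 .
\end{equation}
So $U$ is $C^2$ near $x_0$. If $D_{\widetilde U}(x_0)=0$, then \eqref{blow} makes
$(U-\widetilde U-\phi)'$ positive just to the right of $x_0$, which is
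impossible at a maximum. So $\widetilde U$ is also $C^2$ near $x_0$, and
$U''\le\widetilde U''+\phi''<0$ at $x_0$. By \eqref{hjb}, at $x_0$,
\[
D_U=H(x_0,U',U'')
\le H(x_0,\widetilde U',\widetilde U'')+\frac{\theta\phi'^2}{|\phi''|}
\le D_{\widetilde U}+\frac{\theta\phi'^2}{|\phi''|}.
\]
This contradicts \eqref{strict}. Let $\varepsilon\to0$.\done

\head{Proof of Theorem \ref{t1}.}

\head{Step 1: Smoothness and uniqueness.} By Lemma \ref{l:key} and Assumption
\ref{a2}, $\cZ$ is empty. Proposition \ref{p:gen} gives (i). Proposition
\ref{p:comp}, used in both directions, gives (ii). By \eqref{ode} and Lemma
\ref{l:alg}(d),
\[
\pi^*=\min\{2D/(bV'),\,g\},\qquad D-H(x,V',V'')=(D-bgV')^+ .
\]
In particular $\pi^*$ is continuous and positive, and it is the unique maximizer
in $H(x,V',V'')$. Note also that $\cG=\{D>bgV'\}$.

\head{Step 2: The case $\cG=\emptyset$.} The function $x\mapsto p(x,V'(x))$ is
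nondecreasing. Hence $D$, and with it $\pi^*$, has locally bounded variation.
The function $c^*$ is Borel and locally bounded. Freeze the coefficients outside
$[1/n,n]$ and apply Nakao's theorem. This gives a unique strong solution up to
the exit time $T_n$ from $(1/n,n)$, and so on $[0,T)$, where $T=\lim T_n$.

Each stopped process $(\xi X)_{t\wedge T_n}$ is a nonnegative supermartingale. By
the maximal inequality, $\sup_{t<T}\xi_tX_t<\infty$ almost surely. On
$\{T<\infty\}$, therefore, $X$ and $\pi^*(X)\le g(X)$ are bounded on $[0,T)$, and
the stochastic integral in \eqref{wealth} converges at $T$. Since $X\ge0$, we get
$\int_0^Tc^*(X_t)\,dt<\infty$, and $X$ converges at $T$. The limit is zero because
$X_{T_n}\in\{1/n,n\}$. Setting $X=c=\pi=0$ from $T$ on gives a feasible strategy.

By \eqref{power}, $e^{-\delta t}X_t^\lambda$ stopped at $T_n$ is a
supermartingale. So $\E[e^{-\delta T_n};X_{T_n}=n]\le(x/n)^\lambda$. Since
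$\delta V=\cL^{c^*,\pi^*}V+f(c^*,x)$, It\^o's formula yields
\[
V(x)\le\E\int_0^{T_n}e^{-\delta t}f(c^*(X_t),X_t)\,dt+V(1/n)+V(n)(x/n)^\lambda .
\]
The last two terms tend to zero, by continuity at zero and \eqref{growth}. Hence
the strategy is optimal.

\head{Step 3: The case $\cG\ne\emptyset$.} Suppose that $(c,\pi)$ is optimal from
$x>0$. By \eqref{defect} with $U=V$, we have $\Delta_t=0$ almost everywhere
before $\tau_0$. Now $\Delta$ is the sum of the three nonnegative terms
\[
(D-bgV')^+,\qquad H-b\pi V'-\tfrac12\sigma^2\pi^2V'',\qquad p-f+cV' .
\]
The first vanishes, so the continuous process $X$ never enters the open set
$\cG$. In particular $x\notin\cG$. The other two vanish, so $\pi_t=\pi^*(X_t)$
and $c_t$ is a maximizer in $p(X_t,V'(X_t))$, almost everywhere before $\tau_0$.

Take $x_1\in\cG$ and a compact interval in $(0,\infty)$ with $x$ in its interior
and $x_1$ as an endpoint. Until the first time $\tau$ at which $X$ reaches an
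endpoint, the drift is bounded and $\pi^2$ lies between two positive constants.
Let $\phi(z)=e^{kz}$, where $k$ has the sign of $x_1-x$. For large $|k|$,
$\cL^{c_t,\pi_t}\phi(X_t)$ is bounded below by a positive constant before $\tau$.
It\^o's formula gives $\E\tau<\infty$ and $\E\phi(X_\tau)\ge\phi(x)$. Hence
$X_\tau=x_1$ with positive probability, a contradiction.\done

\head{Proof of Corollary \ref{c:concave}.} Concave functions are locally
Lipschitz on $(0,\infty)$. So Assumption \ref{a2} holds and $g$ has locally
bounded variation. The continuous function $p$ is concave in $x$ and convex in
$y$, hence locally Lipschitz. As $V$ is $C^2$, $D$ is locally Lipschitz, and by
\eqref{ode} so is $V''$.

Suppose that $(x_1,x_2)$ is a component of $\cG$. On it $V$ is affine with a
slope $y>0$, so $x_2<\infty$ by \eqref{growth}. The function
$\delta V(x)-rxy-p(x,y)-bg(x)y$ is positive and convex on $(x_1,x_2)$. It tends to
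zero at $x_2$, and also at $x_1$ if $x_1>0$. If $x_1=0$, its upper limit there is
at most $\delta V(0)=0$. This contradicts convexity. So $\cG=\emptyset$ and
\eqref{hjb0} holds.\done

\head{Proof of Theorem \ref{t2}.}

\head{Step 1: The gap condition is necessary.} Let $\Lambda$ be the intersection
of $\cZ$ with a compact interval $J\subset(0,\infty)$. It is compact and null by
Proposition \ref{p:gen}. Write its gaps as $(x_j,x_j+\ell_j)$, and put
$s_j=V'(x_j)-V'(x_j+\ell_j)$. Since $V'$ is monotone,
$\sum_j(\ell_j+s_j)<\infty$.

Apply \eqref{right} at $x_j$, where $0<\kappa\le rx_j$. It gives
$D\le C(\ell_j+s_j)$ on the $j$th gap, with $C$ independent of $j$. So
$2D\le bgV'$ on all but finitely many gaps. For these, \eqref{star} gives
\[
s_j\ge\frac{\theta\,(\min_JV')^2\,\ell_j}{C(\ell_j+s_j)} .
\]
Hence $\ell_j\le C'(\ell_j+s_j)^2$, and $\sum_j\sqrt{\ell_j}<\infty$.

Remove the first $n$ gaps from the convex hull of $\Lambda$. The remaining closed
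intervals cover $\Lambda$. As $\Lambda$ is null, the length of each is the sum of
the lengths of the gaps it contains. The square roots of their lengths therefore
add up to at most $\sum_{j>n}\sqrt{\ell_j}$, which tends to zero. So $\Lambda$ has
zero $\frac12$-dimensional Hausdorff measure. This proves (i).

\head{Step 2: A candidate value function.} Let $\Lambda$ be as in (ii). Put
$m=1/(1-\gamma)$ and
\[
Q(s)=r+(\delta-r+\theta)s-\theta s^2 .
\]
Then $Q(0)=r>0$ and $Q(m)=mk_\gamma>0$. By concavity, $Q\ge3\eta$ on $[0,m]$ for
some $\eta>0$. We prescribe the relative risk tolerance
\[
\nu(x)=\min\Big\{m,\
\sqrt{(2\eta/\theta)\operatorname{dist}(\log x,\log\Lambda)}\Big\}.
\]
It is continuous, vanishes exactly on $\Lambda$, and equals $m$ near zero and near
infinity. It satisfies $\theta|x\nu\nu'|\le\eta$ almost everywhere.

The integral of $1/\nu$ over a gap of length $\ell$ is at most $C\sqrt\ell$. By
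\eqref{gap}, $1/\nu$ is locally integrable on $(0,\infty)$, and hence so is
$\nu'$. Each function $(\nu-\varepsilon)^+$ is locally Lipschitz with derivative
dominated by $|\nu'|$. Letting $\varepsilon\to0$ shows that $\nu$ is locally
absolutely continuous. Define
\[
y(x)=\exp\Big(-\int_1^x\frac{dz}{z\nu(z)}\Big),\qquad U(x)=\int_0^xy(z)\,dz .
\]
Near zero and near infinity, $y$ is a constant multiple of $x^{\gamma-1}$. So
$y(x)/x^{\gamma-1}$ lies between two positive constants. The function $U$ is
concave and $C^1$, with $U\le Cx^\gamma$.

\head{Step 3: The utility.} For $a>0$, let
\[
i(y)=(a\gamma/y)^m,\qquad
\tilde u(y)=\max_{c\ge0}\{ac^\gamma-cy\}=\frac{1-\gamma}{\gamma}\,y\,i(y),
\]
so that $\tilde u'=-i$. Choose $a$ so small that $i(y(x))\le\eta x$ for all $x>0$.
Define $w(0)=0$ and
\[
w(x)=\delta U(x)-(r+\theta\nu(x))\,x\,y(x)-\tilde u(y(x)),\qquad x>0 .
\]
Then $|w|\le Cx^\gamma$, and $w$ is locally absolutely continuous on
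$(0,\infty)$. Using $y'=-y/(x\nu)$, we find almost everywhere
\begin{equation}\label{wprime}
w'=\frac y\nu\Big[Q(\nu)-\theta x\nu\nu'-\frac{i(y)}x\Big]\ge\frac{\eta y}\nu>0 .
\end{equation}
So $w$ is continuous and strictly increasing on $[0,\infty)$. By Lemma
\ref{l:growth}, Assumption \ref{a1} and \eqref{growth} hold for
$f=ac^\gamma+w(x)$.

\head{Step 4: Identification.} By construction $D_U=\theta x\nu y$, which
vanishes exactly on the null set $\Lambda$. Moreover
$2D_U/(by)=bx\nu/\sigma^2\le g(x)$. Off $\Lambda$, therefore, $U$ is $C^2$ and
\[
U''=-\frac{y}{x\nu}=-\frac{\theta y^2}{D_U}=-\Gamma(x,U',D_U).
\]
So $U$ is a generalized solution. Propositions \ref{p:gen} and \ref{p:comp} give
$U=V$, and hence $\cZ=\Lambda$.

Finally, the bracket in \eqref{wprime} is bounded. Thus
$w'\le C\operatorname{dist}(x,\Lambda)^{-1/2}$ on compact subsets of
$(0,\infty)$. If $\Lambda$ is finite, integration shows that $w$ is locally
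$\frac12$-H\"older continuous.\done

\head{Proof of Corollary \ref{c:mod}.} If the lower limit is zero, then
$\omega$-continuity implies Assumption \ref{a2}, and Theorem \ref{t1} applies.
Otherwise $\sqrt h\le C\omega(h)$ on each bounded range of $h$. The utility given
by Theorem \ref{t2}(ii) for $\Lambda=\{1\}$ is then $\omega$-continuous in wealth,
and its value function is not twice differentiable at $1$.\done

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Bakshi, G., and Z. Chen (1996). The spirit of capitalism and stock-market
prices. \emph{American Economic Review} 86, 133--157.
\item Bates, S. M., and A. Norton (1996). On sets of critical values in the real
line. \emph{Duke Mathematical Journal} 83, 399--413.
\item Besicovitch, A. S., and S. J. Taylor (1954). On the complementary intervals
of a linear closed set of zero Lebesgue measure. \emph{Journal of the London
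Mathematical Society} 29, 449--459.
\item Carpenter, J. (2000). Does option compensation increase managerial risk
appetite? \emph{Journal of Finance} 55, 2311--2331.
\item Chen, X., and S. Qian (2026). Regularity of concave singular control value
functions. arXiv:2609.23028.
\item Cox, A. M. G., D. Hobson, and J. Ob\l\'oj (2014). Utility theory front to
back: inferring utility from agents' choices. \emph{International Journal of
Theoretical and Applied Finance} 17.
\item Dai, M., S. Kou, S. Qian, and X. Wan (2022). Nonconcave utility maximization
with portfolio bounds. \emph{Management Science} 68, 8368--8385.
\item De Coster, C., and P. Habets (2006). \emph{Two-Point Boundary Value
Problems: Lower and Upper Solutions}. Elsevier.
\item Federico, S., P. Gassiat, and F. Gozzi (2015). Utility maximization with
current utility on the wealth: regularity of solutions to the HJB equation.
\emph{Finance and Stochastics} 19, 415--448.
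\item Kaufman, R. (1970). Representation of linear sets as critical sets.
\emph{Proceedings of the American Mathematical Society} 25, 884--889.
\item Merton, R. C. (1971). Optimum consumption and portfolio rules in a
continuous-time model. \emph{Journal of Economic Theory} 3, 373--413.
\item Nakao, S. (1972). On the pathwise uniqueness of solutions of
one-dimensional stochastic differential equations. \emph{Osaka Journal of
Mathematics} 9, 513--518.
\item Reichlin, C. (2013). Utility maximization with a given pricing measure when
the utility is not necessarily concave. \emph{Mathematics and Financial
Economics} 7, 531--556.
\item Strulovici, B., and M. Szydlowski (2015). On the smoothness of value
functions and the existence of optimal strategies in diffusion models.
\emph{Journal of Economic Theory} 159, 1016--1055.
\item Tian, D., W. Tian, J. Zhou, and Z. Zhu (2025). Optimal
consumption-investment with Epstein--Zin utility under leverage constraint.
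arXiv:2509.21929.
\item Tian, W., and Z. Zhu (2022). Smoothness of the value function for optimal
consumption model with consumption-wealth utility and borrowing constraint.
arXiv:2210.01016.
\item Tversky, A., and D. Kahneman (1992). Advances in prospect theory:
cumulative representation of uncertainty. \emph{Journal of Risk and
Uncertainty} 5, 297--323.
\item Vila, J.-L., and T. Zariphopoulou (1997). Optimal consumption and portfolio
choice with borrowing constraints. \emph{Journal of Economic Theory} 77,
402--431.
\item Xu, Z. Q., and F. Yi (2016). An optimal consumption-investment model with
constraint on consumption. \emph{Mathematical Control and Related Fields} 6,
517--534.
\item Zariphopoulou, T. (1994). Consumption-investment models with constraints.
\emph{SIAM Journal on Control and Optimization} 32, 59--85.
\end{list}
\endgroup
\end{document}
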